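\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Regret Bounds for Learning-based Admission Control in a Single Server Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the problem of learning the optimal admission threshold of an $M/M/1$ queue whose arrival and service rates are unknown. Cohen, Subramanian and Zhang proved that their batched algorithm has $O(1)$ regret if every optimal threshold is positive, and $O(\ln^{1+\epsilon}(N))$ regret after $N$ arrivals otherwise. We give a short, self-contained proof of both bounds, for the same algorithm and for all parameter values. The linear interpolation of Naor's threshold function solves the average-profit optimality equation. This expresses the regret, up to a bounded term, as a sum of losses that vanish whenever an optimal threshold is in use. The proof does not compare the sample paths of two queues, and the case of two optimal thresholds needs no separate treatment.
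\end{abstract}
\maketitle

\section{Introduction}

We study an $M/M/1$ queue in which a dispatcher accepts or turns away each arriving customer. An accepted customer brings a fixed reward and generates a holding cost until she leaves. When the arrival and service rates are known, \citet{Naor} showed how to choose the queue-length threshold that maximizes the long-term average profit. When they are unknown, the dispatcher has to estimate them, and it can learn the service rate only by admitting customers, even if admitting nobody is optimal.

\citet{CSZ} designed an algorithm for this problem and measured it by its regret, the expected profit that the \emph{learning system} loses relative to a \emph{genie-aided system} that knows the rates. Their main result is that the regret after $N$ arrivals is $O(1)$ if $0$ is not an optimal threshold, and $O(\ln^{1+\epsilon}(N))$ if it is. Their proof, the only one we are aware of, bounds the regret by the distance between two coupled queue-length processes. It therefore needs a pathwise ordering of coupled queues (their Proposition~3.1), a computation of busy periods (Proposition~4.5), and an estimate of the probability that the two queues merge again after an error (Proposition~4.6).\footnote{Statement numbers refer to the final arXiv version of \citet{CSZ}.} When two thresholds are optimal, the learning system may keep switching between them. Their Section~5 handles this by constructing an \emph{alternating} genie that follows the learning system, and by proving it optimal with a martingale law of large numbers.

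\medskip
\noindent\textbf{Contributions:} We prove the same bounds without these steps. Let $v$ be the piecewise linear extension of Naor's threshold function, and let $x$ solve $v(x)=R/C$, where $R$ is the reward and $C$ is the holding cost rate. A one-line recursion for $v$ shows that admitting a customer who finds $q$ others in the system is worth exactly $Cv(x-q-1)$. The regret is then, up to a bounded term, the total value lost by decisions that go against the sign of this quantity. An optimal threshold never makes such a decision, whatever the current queue-length and whichever thresholds were used before. All that remains is to count the exploration phases and to show that wrong thresholds are rare.

The argument applies to every genie that uses optimal thresholds, static or not. In particular, the expected profits of any two such genies differ by a bounded amount, a question left open in Remark~5.1 of \citet{CSZ}.

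\medskip
\noindent\textbf{Related work:} The algorithm and the two theorems are due to \citet{CSZ}. We also keep their construction of the queue from a potential departure process and the plan of their estimation step, which bounds the number of samples from below through the exploration coins and then uses the continuity of Naor's function.

Charging each decision its deficit in the optimality equation is a standard device in adaptive control, going back at least to \citet{Mandl}. \citet{BK} used it for the regret of finite Markov decision processes; see \citet[Section~2.2]{BM} for a recent account. Here the state space is infinite and the relative value function is unbounded, so we prove the identity that we need directly. \citet{HP} studied the optimality equation of $M/M/1$ admission control, including the case of two optimal thresholds. \citet{WBZ} derived closed forms for the increments of the relative value function in finite-buffer multi-class queues, and proved regret bounds for an optimistic algorithm that knows the service rate. Obtaining Naor's threshold from the value of one marginal customer is the idea behind \citet{Hassin} and \citet{Wang}. Our contribution is to put this value in a form that is checked in one line, and to use it in place of the coupling analysis.

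For the related Erlang-B model, observed only at arrivals, \citet{AMS} found a similar contrast between two parameter regimes, and \citet{SSS} proved a logarithmic lower bound in one of them.

\medskip
\noindent\textbf{Outline of paper:} Section~\ref{sec:problem} contains the model, the algorithm and the theorems. Section~\ref{sec:prelim} derives the profit identity and bounds the length of a batch. Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:concl} concludes.

\section{The learning problem and the main results}\label{sec:problem}

This section recalls the setting of \citet{CSZ}. We write $y^+:=\max\{y,0\}$.

\subsection{The model with known parameters}

Customers arrive at rate $\lambda>0$ and are served in order of arrival at rate $\mu>0$. We set $\rho:=\lambda/\mu$ and do not assume $\rho<1$. Each admitted customer earns $R>0$ and costs $C>0$ per unit of time spent in the system. The queue-length includes the customer in service, and \emph{threshold} $K$ admits an arrival exactly when she finds fewer than $K$ customers. For integers $K\ge0$, Naor's function is
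\begin{equation}\label{eq:V}
V(K,\mu,\lambda):=\frac1\mu\sum_{i=0}^{K-1}(K-i)\rho^i
=\begin{cases}
\dfrac{K(\mu-\lambda)-\lambda(1-\rho^K)}{(\mu-\lambda)^2},&\lambda\ne\mu,\\[2ex]
\dfrac{K(K+1)}{2\mu},&\lambda=\mu.
\end{cases}
\end{equation}
The sum shows that $V$ is continuous in $(\mu,\lambda)$ and increases strictly from $0$ to $\infty$ in $K$. Hence exactly one integer $\bar K\ge0$ satisfies
\begin{equation}\label{eq:Kbar}
V(\bar K,\mu,\lambda)\le R/C<V(\bar K+1,\mu,\lambda).
\end{equation}
By \citet{Naor}, the set of thresholds that maximize the long-term average profit is
\[
\cK:=\{K\ge 0:\ V(K,\mu,\lambda)\le R/C\le V(K+1,\mu,\lambda)\}.
\]
It equals $\{\bar K-1,\bar K\}$ if equality holds in \eqref{eq:Kbar}, and $\{\bar K\}$ otherwise.

\subsection{The learning and genie-aided systems}

Let $N_A$ and $P$ be independent Poisson processes with rates $\lambda$ and $\mu$. The points $T_1<T_2<\cdots$ of $N_A$ are the arrival times. At each point of $P$ the customer in service, if there is one, departs. The algorithm also uses independent Bernoulli variables $B^1,B^2,\dots$, called \emph{coins}, which are independent of $(N_A,P)$. Let $\cF_t$ be generated by all the coins and by the two processes up to time $t$.

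A \emph{policy} is a sequence of $\cF_{T_i}$-measurable decisions $a_i\in\{0,1\}$, where $a_i=1$ means that customer $i$ is admitted. Together with a fixed initial queue-length $Q_0$, it determines a right-continuous queue-length process $Q(t)$. We write $Q_i:=Q(T_i-)$ for $i\ge1$. The profit up to time $t$ is
\[
\Pi(t):=R\sum_{i=1}^{N_A(t)}a_i-C\int_0^tQ(s)\,ds .
\]

A \emph{genie-aided dispatcher} is any policy that applies, at each arrival, some threshold in $\cK$. Its processes carry a bar. This class contains the static optimal thresholds. It also contains the alternating genie of \citet{CSZ}, which chooses between $\bar K-1$ and $\bar K$ on the basis of the coins and the past of both systems. Unless stated otherwise, processes without a bar belong to the learning system.

Throughout, a \emph{horizon} $\tau$ is either a deterministic time $t$ or an arrival time $T_N$. The regret is
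\[
G(\tau):=\E\big[\bar\Pi(\tau)-\Pi(\tau)\big],\qquad \tilde G(N):=G(T_N).
\]

\subsection{The learning algorithm}

Fix integers $l_1,l_2\ge1$, a number $\epsilon>0$, and a sequence $\alpha_j\ge1$ that is bounded by a polynomial in $j$. The coins have means $p_j:=\E[B^j]$, where $p_1=1$ and $p_j=\min\{1,\ln^\epsilon(j)/j\}$ for $j\ge2$. Comparison with an integral gives
\begin{equation}\label{eq:sump}
\sum_{i=1}^{j}p_i\sim\frac{\ln^{1+\epsilon}(j)}{1+\epsilon}\qquad\text{as }j\to\infty.
\end{equation}
Set $b:=l_1+Q_0$ and $K^*(j):=\lfloor\ln (j)\rfloor+b$.

\begin{algo}[\citealp{CSZ}]\label{alg}
For $j=1,2,\dots$, batch $j$ consists of the following steps.
\begin{enumerate}
\item \emph{Phase 1 (exploration).} If $j=1$, or if $K(j-1)=0$ and $B^j=1$, admit the next $l_1$ arrivals. Otherwise skip this step.
\item \emph{Update.} Let $\hat m$ be the average of all service times completed so far, and $\hat\nu$ the average of all inter-arrival times observed so far. Let $\hat K$ solve \eqref{eq:Kbar} with $(1/\hat m,1/\hat\nu)$ in place of $(\mu,\lambda)$, and set $K(j):=\min\{\hat K,K^*(j)\}$.
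\item \emph{Phase 2 (exploitation).} Use threshold $K(j)$ for the next $\lceil\alpha_jl_2\rceil$ arrivals, and after that until the system is empty.
\end{enumerate}
\end{algo}

If no service has been completed at the first update, $\hat K$ may be given any default value. Since every batch after the first starts from an empty system,
\begin{equation}\label{eq:Qbound}
Q(t)\le b\ \text{ in every phase 1},\qquad Q(t)\le\max\{b,K(j)\}\le K^*(j)\ \text{ throughout batch }j.
\end{equation}

\subsection{Main results: Regret bounds for Algorithm~\ref{alg}}

The following statements contain Theorems~2.1 and~2.2 of \citet{CSZ}. In both, the genie-aided dispatcher is arbitrary, $\cK$ may have one or two elements, and the initial queue-lengths $Q_0$ and $\bar Q_0$ may differ.

\begin{thm}\label{thm:1}
If $0\notin\cK$, then Algorithm~\ref{alg} satisfies $|\tilde G(N)|=O(1)$ as $N\to\infty$.
\end{thm}

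\begin{thm}\label{thm:2}
If $0\in\cK$, then Algorithm~\ref{alg} satisfies $|\tilde G(N)|=O(\ln^{1+\epsilon}(N))$ as $N\to\infty$.
\end{thm}

Below, $c$ is a finite constant that may change from line to line. Both $c$ and the constants implied by $O(\cdot)$ depend only on the parameters of the model and of the algorithm and on the initial queue-lengths.

\section{Preliminary results}\label{sec:prelim}

Besides the strong Markov property of Poisson processes, we use two textbook facts.
\begin{itemize}
\item \emph{Compensation formula} \citep[Chapter~II]{Bremaud}. If $M$ is a Poisson process of rate $r$ with respect to $(\cF_t)$, and $f\ge0$ is adapted and left-continuous, then $\E\int_0^\infty f\,dM=r\,\E\int_0^\infty f(s)\,ds$.
\item \emph{Chernoff bound} \citep[Section~2.2]{DZ}. For each exponential distribution and each $\delta>0$, there is $\kappa>0$ such that, for all $n\ge 1$, the average of $n$ independent samples is farther than $\delta$ from its mean with probability at most $2e^{-\kappa n}$.
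\end{itemize}

We begin by extending Naor's function to the real line:
\[
v(y):=\frac1\mu\Big(y+\sum_{i\ge1}\rho^i(y-i)^+\Big),\qquad y\in\mathbb{R}.
\]
This is an increasing bijection of $\mathbb{R}$, and $v(K)=V(K,\mu,\lambda)$ for integers $K\ge0$. Let $x>0$ solve $v(x)=R/C$. Then $\cK$ is the set of integers in $[x-1,x]$. Define
\[
g:=\mu R-Cx,\qquad u(q):=C\,v(x-q-1),\quad q=-1,0,1,\dots
\]
One should think of $g$ as the optimal profit rate, and of $u(q)$ as the value of admitting a customer who finds $q$ others. Equation \eqref{eq:bellman} below is the optimality equation.

\begin{prop}\label{prop:u}
We have $u(-1)=R$. For every integer $q\ge0$, the following hold.
\begin{enumerate}
\item $-C(q+1)/\mu\le u(q)\le R$.
\item If $K\in\cK$, then $u(q)\ge0$ when $q<K$, and $u(q)\le0$ when $q\ge K$.
\item We have
\begin{equation}\label{eq:bellman}
\lambda\,u(q)^++\mu\big(R-u(q-1)\big)=g+Cq.
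\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
By definition $u(-1)=Cv(x)=R$. Part (1) holds because $v$ is increasing and $v(y)\ge y/\mu$. Part (2) holds because $u(q)$ has the sign of $x-q-1$, and $K\le x\le K+1$. For part (3), note that $\mu\, v(y)^+=\sum_{i\ge0}\rho^i(y-i)^+$. Shifting the index gives
\[
\mu\, v(y)=y+\lambda\, v(y-1)^+ .
\]
Take $y=x-q$ and multiply by $C$. This gives $\mu u(q-1)=C(x-q)+\lambda u(q)^+$, which is \eqref{eq:bellman}.
\end{proof}

For any policy, define the \emph{loss} of its $i$th decision, and a potential function, by
\[
\Delta_i:=u(Q_i)^+-a_i\,u(Q_i),\qquad H(q):=\sum_{k=0}^{q-1}\big(R-u(k)\big).
\]
By part (1) of Proposition~\ref{prop:u}, $H$ is non-decreasing and
\begin{equation}\label{eq:size}
0\le\Delta_i\le c\,(1+Q_i),\qquad 0\le H(q)\le c\,q^2 .
\end{equation}
By part (2),
\begin{equation}\label{eq:zero}
\Delta_i=0\quad\text{whenever decision $i$ is made with a threshold in $\cK$.}
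\end{equation}

\begin{prop}\label{prop:identity}
For every policy and every horizon $\tau$,
\[
\E[\Pi(\tau)]=g\,\E[\tau]-\E\bigg[\sum_{i=1}^{N_A(\tau)}\Delta_i\bigg]+\E\big[H(Q(\tau))\big]-H(Q_0).
\]
\end{prop}

\begin{proof}
Let $X(t):=\Pi(t)+\sum_{i\le N_A(t)}\Delta_i-H(Q(t))$, and suppose that the current queue-length is $q$. At an arrival with decision $a$, the process $X$ jumps by
\[
aR+\big(u(q)^+-a\,u(q)\big)-a\big(R-u(q)\big)=u(q)^+,
\]
which does not depend on $a$. At a point of $P$ it jumps by $R-u(q-1)$. This is also true for $q=0$, since $u(-1)=R$. Between jumps it has slope $-Cq$. Thus
\[
X(\tau)-X(0)=\int_{(0,\tau]}u(Q(s-))^+\,dN_A(s)+\int_{(0,\tau]}\big(R-u(Q(s-)-1)\big)\,dP(s)-C\int_0^\tau Q(s)\,ds .
\]
The first two integrands, multiplied by $\ind_{\{s\le\tau\}}$, are non-negative, adapted and left-continuous. By the compensation formula and \eqref{eq:bellman}, the first two integrals have total expectation $\E\int_0^\tau(g+CQ(s))\,ds$. Therefore $\E[X(\tau)]-X(0)=g\,\E[\tau]$, which is the claim. All expectations here are finite, because $Q(s)\le Q_0+N_A(\tau)$ on $[0,\tau]$, and $\tau$ and $N_A(\tau)$ have finite second moments.
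\end{proof}

\begin{cor}\label{cor:genie}
For every genie-aided dispatcher and every horizon $\tau$,
\[
\big|\E[\bar\Pi(\tau)]-g\,\E[\tau]\big|\le H\big(\max\{\bar Q_0,\bar K\}\big).
\]
Consequently, uniformly in $\tau$,
\begin{equation}\label{eq:regret}
G(\tau)=\E\bigg[\sum_{i=1}^{N_A(\tau)}\Delta_i\bigg]-\E\big[H(Q(\tau))\big]+O(1).
\end{equation}
\end{cor}

\begin{proof}
The genie has no losses, by \eqref{eq:zero}, and its queue-length never exceeds $\max\{\bar Q_0,\bar K\}$. So Proposition~\ref{prop:identity} gives the first claim. Applying the proposition to the learning system and subtracting gives \eqref{eq:regret}.
\end{proof}

The first claim shows that the expected profits of any two genies stay within a constant of each other. The genie plays no further role. Our last preliminary result bounds the number $n_j$ of arrivals in phase 2 of batch $j$.

\begin{prop}\label{prop:length}
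Almost surely every batch ends. Moreover, there is a constant $d$ such that $\E[n_j\mid\mathcal{G}_j]\le c\,j^d$ for all $j$, where $\mathcal{G}_j$ is the history at the start of phase 2 of batch $j$.
\end{prop}

\begin{proof}
Assume inductively that batch $j$ is reached. By \eqref{eq:Qbound}, at most $K^*(j)$ customers are present just after any of its arrivals. Independently of the past, the next $K^*(j)$ points of $N_A+P$ all belong to $P$ with probability $\theta_j:=(1+\rho)^{-K^*(j)}$. In that case the system empties before the next arrival. Hence $\Prob[n_j\ge\lceil\alpha_jl_2\rceil+k\mid\mathcal{G}_j]\le(1-\theta_j)^k$ for $k\ge1$. So the batch ends, and
\[
\E[n_j\mid\mathcal{G}_j]\le\lceil\alpha_jl_2\rceil+1/\theta_j\le\lceil\alpha_jl_2\rceil+(1+\rho)^b\,j^{\ln(1+\rho)}.\qedhere
\]
\end{proof}

\section{Unique and non-unique admittance thresholds}\label{sec:proofs}

Let $W_j:=\{K(j)\notin\cK\}$ be the event that batch $j$ uses a wrong threshold. Section~\ref{sub:sample} shows that $\Prob[W_j]$ decays faster than every power of $j$. Section~\ref{sub:phases} deduces that only exploration can make the regret grow, and the two theorems follow.

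\subsection{Sample estimation}\label{sub:sample}

\begin{prop}\label{prop:wrong}
There is $\gamma>0$ such that $\Prob[W_j]\le c\exp\big(-\gamma\sum_{i<j}p_i\big)$ for all $j$. In particular,
\begin{equation}\label{eq:summable}
\sum_{j\ge1}j^r\,\Prob[W_j]<\infty\qquad\text{for every }r\ge0.
\end{equation}
\end{prop}

\begin{proof}
By enlarging $c$, we may assume that $j>e^{\bar K}$, so that $j\ge2$ and $K^*(j)\ge\bar K$. Whether $\cK$ has one element or two, we have the strict inequalities
\[
V(\min\cK,\mu,\lambda)<R/C<V(\bar K+1,\mu,\lambda).
\]
By continuity, there is $\delta>0$ such that they still hold with $(1/\hat m,1/\hat\nu)$ in place of $(\mu,\lambda)$ whenever $|\hat m-1/\mu|\le\delta$ and $|\hat\nu-1/\lambda|\le\delta$. In that case $\min\cK\le\hat K\le\bar K$, and so $K(j)=\hat K\in\cK$. Thus, on $W_j$, one of the two estimates is off by more than $\delta$.

Next we count samples. A batch that has a phase 1 or a positive threshold admits its first arrival, and it serves her before it ends. If $B^i=1$, then batch $i$ has a phase 1 or batch $i-1$ has a positive threshold. Each batch is obtained in this way from at most two indices $i$. Hence, with $Z_j:=\sum_{i<j}B^i$, at least $Z_j/2$ customers arrive and are served before batch $j$. It follows that
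\[
W_j\subseteq\bigcup_{n\ge Z_j/2}F_n,
\]
where $F_n$ is the event that the average of the first $n$ service times, or that of the first $n$ inter-arrival times, is farther than $\delta$ from its mean.

Since $\sum_ip_i=\infty$, we have $Z_j\to\infty$ almost surely, so there are infinitely many services. Each one starts at a stopping time and lasts until the next point of $P$. The coins are $\cF_0$-measurable. Conditionally on them, the service times are therefore i.i.d.\ exponential with rate $\mu$, and the inter-arrival times are i.i.d.\ exponential with rate $\lambda$. The Chernoff bound gives $\kappa>0$ with $\Prob[F_n\mid\cF_0]\le4e^{-\kappa n}$. Summing over $n\ge Z_j/2$ and setting $\gamma:=1-e^{-\kappa/2}$, we obtain
\[
\Prob[W_j]\le c\,\E\big[e^{-\kappa Z_j/2}\big]=c\prod_{i<j}(1-\gamma p_i)\le c\exp\Big(-\gamma\sum_{i<j}p_i\Big).
\]
Finally, $\sum_{i<j}p_i/\ln(j)\to\infty$ by \eqref{eq:sump}, which gives \eqref{eq:summable}.
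\end{proof}

\subsection{Regret accumulated in each phase}\label{sub:phases}

Let $L(\tau)$ be the sum of the losses $\Delta_i$ over the customers $i\le N_A(\tau)$ who arrive during a phase 1. Let $Y(\tau)$ be the number of batches whose phase 1 has received an arrival by time $\tau$.

\begin{lemma}\label{lem:main}
Uniformly over all horizons $\tau$, we have $G(\tau)=\E[L(\tau)]+O(1)$. In particular,
\[
|G(\tau)|\le c\,\big(1+\E[Y(\tau)]\big).
\]
\end{lemma}

\begin{proof}
We bound the other terms in \eqref{eq:regret}. By \eqref{eq:zero}, phase 2 of batch $j$ incurs no loss outside $W_j$. On $W_j$ it loses at most $cK^*(j)\,n_j$, by \eqref{eq:Qbound} and \eqref{eq:size}. Since $W_j\in\mathcal{G}_j$, Proposition~\ref{prop:length} and \eqref{eq:summable} show that the expected loss of all exploitation phases together is at most
\[
c\sum_{j\ge1}K^*(j)\,j^d\,\Prob[W_j]<\infty .
\]
By \eqref{eq:Qbound}, the queue-length can exceed $\max\{b,\bar K\}$ in batch $j$ only on $W_j$. So \eqref{eq:size} and \eqref{eq:summable} give
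\[
0\le\E\big[H(Q(\tau))\big]\le H\big(\max\{b,\bar K\}\big)+c\sum_{j\ge1}K^*(j)^2\,\Prob[W_j]<\infty .
\]
Neither bound depends on $\tau$, which proves the first claim. A phase 1 has $l_1$ arrivals, and each of them finds at most $b$ customers. Hence $0\le L(\tau)\le c\,Y(\tau)$ by \eqref{eq:size}, which proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

Batch $j\ge2$ has a phase 1 only if $K(j-1)=0$. Since $0\notin\cK$, this implies $W_{j-1}$. Thus $\E[Y(\tau)]\le1+\sum_j\Prob[W_j]$ for every horizon $\tau$. The series converges by \eqref{eq:summable}, and Lemma~\ref{lem:main} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:2}}

Every batch contains an arrival, so the first $N$ arrivals belong to the first $N$ batches. Batch $j$ has a phase 1 only if $B^j=1$. Thus $\E[Y(T_N)]\le\sum_{j\le N}p_j=O(\ln^{1+\epsilon}(N))$ by \eqref{eq:sump}, and Lemma~\ref{lem:main} gives the result. \qed

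\medskip
The following remarks are not needed for the theorems.

\begin{remark}[Time horizon]
Both bounds hold for $G(t)$, with $t$ in place of $N$. The proof of Theorem~\ref{thm:1} already covers this case. For Theorem~\ref{thm:2}, the independence of the coins and Markov's inequality give
\[
\E[Y(t)]\le\sum_jp_j\,\Prob[N_A(t)\ge j]\le\sum_jp_j\min\{1,\lambda t/j\}=O(\ln^{1+\epsilon}(t)).
\]
\end{remark}

\begin{remark}[Other exploration rates]
The proof of \eqref{eq:summable} uses only that $p_1=1$ and $\sum_{i\le j}p_i/\ln(j)\to\infty$. For any such coins, the regret is $O(1)$ if $0\notin\cK$, and $O(\sum_{j\le N}p_j)$ otherwise. Taking $p_j=\ln(\ln(j))/j$ for large $j$, as in Remark~4.3 of \citet{CSZ}, gives $O(\ln(N)\ln(\ln(N)))$.
\end{remark}

\begin{remark}[The end of a batch]
We end phase 2 with an empty system, as in the text and the proofs of \citet{CSZ}. Their pseudocode can also be read as ending it with an arrival who finds the system empty. Under that reading, the bound on $n_j$ increases by one. At most one customer is carried into the next batch, and only if that batch has no phase 1, so \eqref{eq:Qbound} still holds. A batch with a positive threshold admits its last arrival, so at least $\max\{1,Z_j/2-1\}$ customers arrive and are served before batch $j\ge2$. Only the constants change.
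\end{remark}

\section{Conclusions}\label{sec:concl}

We proved the regret bounds of \citet{CSZ} from three facts. A decision made with an optimal threshold loses nothing, a batch with a wrong threshold loses a polynomial amount in expectation, and the probability of a wrong threshold decays faster than every power of the batch index. The regret therefore equals the expected loss during exploration, up to a constant. The two regimes differ because exploration is triggered by the threshold $0$, which is a rare error in one regime and a correct choice in the other.

The identity \eqref{eq:regret} holds for every policy. It may therefore be useful for the $\Omega(\ln(N))$ worst-case lower bound conjectured in Remark~4.4 of \citet{CSZ}, which we have not addressed.

\end{document}
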